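# The Price of Pooling in the Bandit Survey Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit survey problem, several crowds agree on the most probable answer to a multiple-choice question, and an algorithm buys responses until it can name that answer with error probability $\delta$. The strongest benchmark proposed with this problem mixes the crowds optimally and treats all responses as one pool. We ask how much is lost by pooling.

Suppose each response costs at least 1 and the optimal cost is asymptotic to $T\log(1/\delta)$. We show that a single tally costs at most $(4+o_T(1))\,T^{3/2}\log(1/\delta)$, for any number of options and crowds. The exponent and the constant are best possible, even if crowds are selected adaptively with full knowledge of the instance. With $n$ options and uniform costs, the worst-case loss is a factor $(4+o(1))\,n$. With $r$ separate tallies, the worst-case cost is $\Theta(T+T^{3/2}/r)\log(1/\delta)$.

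## 1 Introduction

A crowdsourcing platform usually settles a multiple-choice question by counting votes. The votes may come from several populations of workers, which differ in price and in the mistakes they make. The platform decides whom to ask, adds each response to a tally, and stops when one option is far enough ahead.

Abraham, Alonso, Kandylas and Slivkins [AAKS13] modeled this process as the *bandit survey problem*. They found that with three or more options, a mixture of crowds can be arbitrarily cheaper than the best single crowd, because different crowds are tempted by different wrong answers. They therefore proposed the *randomized benchmark*: the best fixed distribution over crowds, with all responses treated as one data source.

**Our focus.** This benchmark combines two decisions: to consult several crowds, and to pool their responses. The second has a cost. A crowd that cannot tell the correct answer from some wrong one adds noise to their comparison, and this noise can drown out a crowd that can tell them apart.

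How large can the loss be? Can adaptive crowd selection recover it? How many separate tallies make it disappear? These questions do not appear to have been asked, and we answer all three.

**Our model: surveys with ballot boxes.** There is a set $\mathcal O$ of $n$ options, and there are $k$ crowds. Crowd $i$ returns independent samples from a distribution $D_i$ over $\mathcal O$, at cost $c_i\ge1$ each. Costs are *uniform* if all $c_i=1$. The correct answer $x^*$ is a mode (a most probable option) of every $D_i$, and is the only such option. The other options are its *rivals*. An algorithm is *$\delta$-correct* if on every instance it outputs a wrong option with probability at most $\delta$.

Following [AAKS13], we separate crowd selection from stopping. In each round a *selector*, which may be randomized and sees the whole history, picks a crowd and one of $r$ boxes. The crowd's response then goes into that box. An *$r$-box rule* is a function of the $r$ current tallies which either outputs an option or continues. It is *$\delta$-safe* if it errs with probability at most $\delta$ for every selector and every instance, with any number of crowds.

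Ordinary vote counting uses one box. Weighted voting with $r$ weight levels uses $r$ boxes.

For a given instance we compare three infima of the expected total cost:

- $\mathrm{opt}(\delta)$, over all $\delta$-correct algorithms;
- $\mathrm{cost}_r(\delta)$, over all selectors and $\delta$-safe $r$-box rules;
- $\mathrm{bench}(\delta)$, over all fixed mixtures of crowds and all $\delta$-correct single-crowd stopping rules. This is the randomized benchmark with its stopping rule optimized.

All three may be tuned to the instance, but must respect the error bound on every instance.

**Our contributions.** As $\delta\to0$, each of these costs is asymptotic to a constant times $\log(1/\delta)$. We call the constant its *rate*, and write $\Lambda$ for the optimal rate and $\Lambda_r$ for the rate with $r$ boxes.

**(1)** The randomized benchmark has rate exactly $\Lambda_1$. So adaptive selection does not improve the rate of a single tally (Theorem 3).

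**(2)** Every instance satisfies $\Lambda_1\le4\Lambda^{3/2}+12\Lambda^{5/4}$. Under uniform costs, also $\Lambda_1\le4(\sqrt n+3)^2\Lambda$. Both leading terms are tight (Theorem 5). This also determines how far one can improve on count-based composite stopping rules; [AAKS13] asked whether a significant improvement exists.

**(3)** With $r$ boxes, $\Lambda_r=O(\Lambda+\Lambda^{3/2}/r)$, and this is tight for every $r$ (Theorem 6). Along the way we show that $O(\sqrt\Lambda)$ crowds always suffice for rate $O(\Lambda)$, however many options there are.

**(4)** The exponent $3/2$ also governs plurality rules at every fixed $\delta$ below an absolute constant (Theorem 8). Here our bounds match up to a logarithmic factor, and up to a constant when $\delta\le1/\Lambda$.

**Preliminaries and notation.** Logarithms are natural, $\ell=\log(1/\delta)$, and $|v|$ is the sum of the coordinates of $v$. Asymptotic notation hides absolute constants, except in Section 3, where the instance and $r$ are fixed and $\delta\to0$.

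We allow ties within a crowd. The rates are continuous in the distributions, so our examples for rates can be perturbed to give every crowd a unique mode.

**Map of the paper.** Section 2 presents the extremal example, and Section 3 computes the rates. Sections 4 and 5 treat one box and several boxes. Section 6 considers a fixed error probability. Related work and open questions are in Sections 7 and 8.

## 2 A warm-up: leave-one-out crowds

Let $n\ge3$ and $m=n-1$. The *leave-one-out instance* has one unit-cost crowd for each rival $y$, and this crowd is uniform on $\mathcal O\setminus\{y\}$. Each crowd rules out one wrong answer and guesses among the rest.

Suppose we keep the crowds apart. Ask each crowd $\lceil n\ell\rceil$ times, and output $x^*$ if no crowd $y$ has returned $y$. On an instance whose correct answer is $y$, every crowd returns $y$ with probability at least $1/n$. So this procedure is $\delta$-correct, and
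$$\mathrm{opt}(\delta)\le m\lceil n\ell\rceil. \tag{1}$$

Now pool $t$ responses. Some crowd supplies at most $t/m$ of them, so its rival trails $x^*$ by at most $t/m^2$ in expectation. The other crowds add noise of order $\sqrt{t/m}$. This suggests that pooling needs $t\approx m^3\ell$. We will prove this, and show that no instance is asymptotically worse.

## 3 Rates of the benchmarks

**Evidence.** Let $\mathcal Q_y$ be the set of distributions that have $y$ as a mode. The *evidence against $y$* in a vector $v\in\mathbb R_+^{\mathcal O}$ is
$$K_y(v)=\min_{Q\in\mathcal Q_y}\sum_x v_x\log\frac{v_x}{|v|\,Q_x},\qquad K_y(0)=0 .$$
Let $E_y=\{e\in\mathbb R_+^{\mathcal O}: Q\cdot e\le1\text{ for all }Q\in\mathcal Q_y\}$. This set is compact and convex, and contains $[0,1]^{\mathcal O}$. The following elementary facts are proved in the Appendix.

**Lemma 1.**

(a) $K_y(v)=\max_{e\in E_y}\sum_x v_x\log e_x$. The function $K_y$ is homogeneous, subadditive and continuous.

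(b) Suppose $x\ne y$ is a largest coordinate of $v\neq0$. Let $p=v_x$ and $\Delta=p-v_y$. Then
$$\frac{\Delta^2}{4p}\le K_y(v)\le\frac{\Delta^2}{p},$$
and some minimizing $Q$ has both $x$ and $y$ as modes.

(c) If in addition $y$ is a second-largest coordinate, then $K_y(v)\le(1+\theta^2)\,\Delta^2/(4p-2\Delta)$, where $\theta=\Delta/(2p-\Delta)$.

We also need a version of the lemma on gap-0 crowds from [AAKS13].

**Lemma 2.** Consider a $\delta$-correct algorithm, or a $\delta$-safe rule with any selector. If $y$ is a common mode of the crowds, possibly not the only one, then an option other than $y$ is output with probability at most $\delta$. If there are two common modes, the probability of ever stopping is at most $2\delta$.

*Proof.* Mix each crowd with the point mass on $y$, with weight $\varepsilon>0$. This makes $y$ the correct answer. The probability of outputting another option within $t$ rounds is continuous in $\varepsilon$. Let $\varepsilon\to0$ and then $t\to\infty$. For the second claim, apply the first to each common mode. ∎

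**The rates.** Let $w_{ji}\ge0$ be the amount of crowd $i$ placed in box $j$. Define
$$\Lambda_r=\min\Big\{\sum_{j,i}c_iw_{ji}\ :\ \sum_{j=1}^rK_y\Big(\sum_iw_{ji}D_i\Big)\ge1\ \text{ for every rival }y\Big\}, \tag{2}$$
$$\Lambda=\min\Big\{\sum_ic_iw_i\ :\ w\ge0,\ \sum_iw_iK_y(D_i)\ge1\ \text{ for every rival }y\Big\}. \tag{3}$$
Extra boxes never hurt, and by subadditivity $\Lambda_1\ge\Lambda_2\ge\dots\ge\Lambda_k=\Lambda$. Also $\Lambda\ge1$, because $K_y(D_i)\le1\le c_i$.

**Theorem 3.** For every instance and every $r$, as $\delta\to0$,
$$\mathrm{opt}(\delta)\sim\Lambda\,\ell,\qquad \mathrm{cost}_r(\delta)\sim\Lambda_r\,\ell,\qquad \mathrm{bench}(\delta)\sim\Lambda_1\,\ell .$$

The first and third statements follow the classical pattern of [Che59, GK16]. The lower bound on $\mathrm{cost}_r$ needs a different argument, because the selector sees more than the rule does and might try to communicate through the tallies.

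*Proof. Upper bounds.* Let $N^1,\dots,N^r$ be the tallies after round $t$. Put $Z_y=\sum_jK_y(N^j)$ and $\ell_t=\ell+r+rn\log(t+1)$. The rule stops once at most one option has $Z_y<\ell_t$, and outputs an option with the smallest $Z_y$.

To prove safety, suppose $y$ is correct. For $e^1,\dots,e^r\in E_y$, the product $\prod_{j,x}(e^j_x)^{N^j_x}$ is a nonnegative supermartingale under every selector. So is its average $M_t$ over the uniform distribution on $E_y^r$.

By Lemma 1(a), the product has maximum $\exp(Z_y)$, say at $e^*$. The set $\frac t{t+1}e^*+\frac1{t+1}E_y^r$ has relative volume $(t+1)^{-rn}$, and on this set the product is at least $\exp(Z_y-1)$. An error requires $Z_y\ge\ell_t$, and hence $M_t\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

To bound the cost, let $w$ solve (2), and in each round pick $(j,i)$ independently with probability $w_{ji}/|w|$. Fix $\varepsilon\in(0,\frac12)$. By Hoeffding's inequality and continuity, all rivals have $Z_y\ge(1-\varepsilon)t/|w|$, except with probability exponentially small in $t$. For large $\ell$, this exceeds $\ell_t$ whenever $t\ge|w|\ell/(1-2\varepsilon)$. Wald's identity gives expected cost at most $\Lambda_r\ell/(1-2\varepsilon)+O(1)$. The cases $r=1$ and $r=k$ give the upper bounds on $\mathrm{bench}$ and $\mathrm{opt}$.

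*Lower bounds on $\mathrm{opt}$ and $\mathrm{bench}$.* Take a $\delta$-correct algorithm of finite expected cost, which asks crowd $i$ a total of $n_i$ times. Fix a rival $y$, and let $Q_i\in\mathcal Q_y$ attain $K_y(D_i)$. The algorithm outputs $x^*$ with probability at least $1-\delta$ under $(D_i)$, and at most $\delta$ under $(Q_i)$ by Lemma 2. The chain rule and data processing for relative entropy, as in [KCG16], give
$$\sum_i\mathbb E[n_i]\,K_y(D_i)\ \ge\ (1-2\delta)\log\frac{1-\delta}{\delta}\qquad(\delta<\tfrac12).$$
This holds for every rival, so
$$\mathrm{opt}(\delta)\ge\Lambda\,(1-2\delta)\log\frac{1-\delta}{\delta}. \tag{4}$$
Applying the same inequality to the single crowd $\sum_i\mu_iD_i$, for each mixture $\mu$, gives (4) with $\mathrm{bench}$ and $\Lambda_1$ in place of $\mathrm{opt}$ and $\Lambda$.

*Lower bound on $\mathrm{cost}_r$.* Fix $\eta\in(0,1)$ and let $B=(1-\eta)\Lambda_r\ell$. In a given round, let $w_{ji}$ count the responses of crowd $i$ in box $j$, and put $v^j=\sum_iw_{ji}D_i$. Note that $|v^j|=|N^j|$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$ we have $\|N^j-v^j\|_\infty\le\ell^{2/3}$ for all boxes and all rounds $t\le B$, uniformly over selectors.

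Assume this event, and consider a round in which the total cost so far is at most $B$. We show that the rule does not stop. By (2), some rival $y$ has $\sum_jK_y(v^j)\le(1-\eta)\ell$. For each nonempty box, take a minimizer for $K_y(v^j)$ that has both $x^*$ and $y$ as modes. Mix it with the uniform distribution, with weight $1/\ell$, and call the result $Q^j$.

Consider a different run, which fills box $j$ with $|N^j|$ samples from $Q^j$. By the standard bound on the probability of a type [CT06, Theorem 11.1.4], it produces exactly the tallies $N^1,\dots,N^r$ with probability at least
$$(B+1)^{-rn}\exp\Big(-\sum_{j,x}N^j_x\log\frac{N^j_x}{|N^j|\,Q^j_x}\Big).$$
Since $Q^j_x\ge1/(n\ell)$, replacing $N^j$ by $v^j$ changes the exponent by $O(\ell^{2/3}\log\ell)$. The mixing increases the sum by at most $O(1)$. So the probability is at least $e^{-(1-\eta)\ell-o(\ell)}>2\delta$.

The crowds $Q^j$ have two common modes, so by Lemma 2 the rule cannot stop at these tallies. The original run therefore costs more than $B$ with probability $1-o(1)$. ∎

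The *composite stopping rule* of [AAKS13] runs one copy of a single-crowd rule $R_0$ on each crowd and another on the pool. It stops when any copy does.

**Corollary 4.** Let $R_0$ be a function of the tally that is $\delta$-correct for a single crowd. With any selector, the composite rule has expected cost at least $(1-o(1))\Lambda_1\ell$.

*Proof.* Apply the last argument, with $r=1$, to each of the $k+1$ tallies. The comparison run uses a single crowd, so single-crowd correctness suffices. ∎

**Unknown crowds.** The rate $\Lambda_r$ can be approached without knowing the instance. The rule above does not depend on the instance, so only the selector needs to change. For an allocation $w$ of unit cost, let $F(D,w)$ be the second smallest, over all options $y$, of the sums in (2). Then $F$ is continuous and $\max_wF(D,w)=1/\Lambda_r$.

Ask each crowd $\lceil\sqrt\ell\rceil$ times, and let $\hat w$ maximize $F$ for the empirical distributions. From then on, sample in proportion to $w=(1-\eta)\hat w+\eta w^\circ$, where $w^\circ$ is a fixed unit-cost allocation that puts every crowd in box 1.

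By compactness, $F(D,w)$ is bounded away from 0 for fixed $\eta>0$. With probability $1-o(1)$ it is at least $1/\Lambda_r-\varepsilon(\eta)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. The cost estimate in Theorem 3 is uniform over these allocations and is unaffected by $o(\ell)$ initial responses. So the resulting rate tends to $\Lambda_r$ as $\eta\to0$.

## 4 The price of a single box

**Theorem 5.** Every instance satisfies
$$\Lambda_1\le4\Lambda^{3/2}+12\Lambda^{5/4}.$$
Under uniform costs, also $\Lambda_1\le4(\sqrt n+3)^2\,\Lambda$. Conversely, the leave-one-out instance has $m^2\le\Lambda\le m(m+1)$ and $\Lambda_1\ge4m^3-O(m^2)$.

Taking $m=\lfloor\sqrt T\rfloor-1$ shows that
$$\sup\{\Lambda_1:\Lambda\le T\}=(4+o(1))\,T^{3/2}\qquad\text{as }T\to\infty.$$
Likewise, the worst ratio $\Lambda_1/\Lambda$ with $n$ options and uniform costs is $(4+o(1))\,n$. The loss is already substantial with five options, where the leave-one-out instance has $\Lambda\approx17.9$ and $\Lambda_1\approx223$.

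**A change of variables.** We measure each crowd by the number of votes it gives to $x^*$. Put
$$p_i=D_i(x^*),\qquad b_i=c_i/p_i,\qquad a_i(y)=1-D_i(y)/p_i\in[0,1].$$
Describe a box by the vector $z$ with $z_i=w_ip_i$. Its cost is $b\cdot z$. By Lemma 1(b), its evidence against a rival $y$ lies between $g_y(z)/4$ and $g_y(z)$, where
$$g_y(z)=\frac{(z\cdot a(y))^2}{|z|}. \tag{5}$$

Say that $u\in\mathbb R_+^k$ *covers* $y$ if $H_u(y):=\sum_iu_ia_i(y)^2\ge1$. By Lemma 1(b), a solution of (3) gives a vector $u$ that covers all rivals and has $b\cdot u=\Lambda$. In particular, $|u|\ge1$.

Because $D_i$ is a probability distribution,
$$\sum_{y\ne x^*}\big(1-a_i(y)\big)\le1/p_i\le b_i . \tag{6}$$
Thus a crowd that leaves many rivals in contention must be expensive per vote for $x^*$. This is what removes the dependence on $n$.

### 4.1 Analysis: upper bounds

We first construct a box in which $x^*$ leads every rival by one vote in expectation, while receiving only about $\sqrt\Lambda$ votes. We then scale it until the lead exceeds the noise.

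Take $u$ as above. Let $U=|u|$, $H=H_u$ and $\eta=\frac12\Lambda^{-1/4}$. Let $X$ be the set of rivals with $u\cdot a(y)<\eta U$. Multiplying (6) by $u_i$ and summing over $i$ gives
$$|X|\,(1-\eta)\,U\le\Lambda. \tag{7}$$
Put $\theta=\min\{1,1/(\eta U)\}$ and define
$$z_i=u_i\cdot\max\Big\{\theta,\ \max_{y\in X}\frac{a_i(y)}{H(y)}\Big\}.$$
Then $z\le u$, so $b\cdot z\le\Lambda$.

We claim that $z\cdot a(y)\ge1$ for every rival. For $y\in X$ we have $z\cdot a(y)\ge\sum_iu_ia_i(y)^2/H(y)=1$. For $y\notin X$ we have $u\cdot a(y)\ge\max\{1,\eta U\}=1/\theta$, and $z\ge\theta u$.

By Cauchy–Schwarz and (7),
$$|z|\le\theta U+\Big(U\sum_iu_i\sum_{y\in X}\frac{a_i(y)^2}{H(y)^2}\Big)^{1/2}\le\frac1\eta+\sqrt{U|X|}\le\frac1\eta+\sqrt{\frac\Lambda{1-\eta}} .$$
Since $(1-\eta)^{-1/2}\le1+\eta$ for $\eta\le\frac12$, we obtain $|z|\le\sqrt\Lambda+3\Lambda^{1/4}$.

The box $4|z|\,z$ has $g_y=4(z\cdot a(y))^2\ge4$ for every rival, so it is feasible in (2). Its cost is $4|z|(b\cdot z)\le4\Lambda^{3/2}+12\Lambda^{5/4}$.

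Now assume uniform costs. If $\Lambda\le n^2$, this bound gives $\Lambda_1/\Lambda\le4n+12\sqrt n$. If $\Lambda>n^2$, use $b_i=1/p_i\le n$. The same box then costs at most
$$4n|z|^2\le4n\,(1+3n^{-1/2})^2\Lambda=4(\sqrt n+3)^2\Lambda .$$

### 4.2 Analysis: lower bounds

In the leave-one-out instance, only crowd $y$ gives evidence against $y$. The minimizing $Q$ is uniform (take $\tau=1/n$ in (10) of the Appendix), so $K_y(D_y)=\log(1+1/m)$. Hence $\Lambda=m/\log(1+1/m)$, which lies in $[m^2,m(m+1)]$.

Given a mixture $\mu$, take the rival $y$ with the smallest $\mu_y$. It is a second most probable option of the mixture, with $p=1/m$ and $\Delta=\mu_y/m\le m^{-2}$. By Lemma 1(c), the evidence against it per response is at most
$$\frac{1+(2m-1)^{-2}}{4m^3-2m^2}.$$
So $\Lambda_1\ge4m^3-O(m^2)$, which completes the proof of Theorem 5. ∎

**Few options.** For $n=2$, program (3) has one constraint and is solved by one crowd, so pooling is free. With non-uniform costs, three options and two crowds already force the exponent $3/2$.

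Take $D_1\propto(1,1-\varepsilon,1)$ at cost 1 and $D_2=(\frac12,\frac12,0)$ at cost $\varepsilon^{-2}$. Then $\Lambda=\Theta(\varepsilon^{-2})$. By (5), a feasible box has $(\varepsilon z_1)^2\ge z_1+z_2$ and $z_2^2\ge z_1+z_2$. Therefore $z_1\ge\varepsilon^{-2}$, $z_2\ge\varepsilon^{-1}$, and $\Lambda_1\ge2\varepsilon^{-3}$.

## 5 Several boxes

**Theorem 6.** For every instance and every $r\ge1$,
$$\Lambda_r=O\big(\Lambda+\Lambda^{3/2}/r\big).$$
Under uniform costs, also $\Lambda_r=O\big(\Lambda(1+n/r)\big)$. Both bounds are tight: the leave-one-out instance has $\Lambda_r\ge\max\{m^2,m^3/r\}$.

We first reduce the number of crowds, and then group the remaining crowds into boxes.

**Lemma 7.** Some vector $u'$ covers all rivals and satisfies
$$b\cdot u'=O(\Lambda),\qquad |\mathrm{supp}\,u'|=O(\sqrt\Lambda),\qquad \sum_i\sqrt{u'_i}=O(\sqrt\Lambda).$$

By Lemma 1(b), the allocation $w_i=4u'_i/p_i$ is feasible in (3). So $O(\sqrt\Lambda)$ crowds suffice for rate $O(\Lambda)$. The leave-one-out instance needs all of its $m=\Theta(\sqrt\Lambda)$ crowds.

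*Proof.* Let $u$ cover all rivals at cost $\Lambda$. Let $i_0$ minimize $b_i$, and put $\beta=b_{i_0}$. Then $1\le\beta\le\Lambda$, because $|u|\ge1$.

Weight 4 on crowd $i_0$ costs at most $4\Lambda$ and covers every rival with $a_{i_0}(y)\ge\frac12$. Let $Y$ be the set of remaining rivals. By (6), $|Y|\le2\beta$. For $y\in Y$, let $\kappa_y=\min_ib_i/a_i(y)^2$ be the least cost of covering $y$ with one crowd. Since $\kappa_y\ge\beta$,
$$|Y|\le2\kappa_y\qquad\text{for every }y\in Y. \tag{8}$$

Draw $\lceil\sqrt\Lambda\rceil$ crowds independently, choosing $i$ with probability $b_iu_i/\Lambda$. Each time $i$ is drawn, give it weight $2\sqrt\Lambda/b_i$. This costs at most $4\Lambda$ in total.

The coverage of $y$ is a sum of independent terms in $[0,2\sqrt\Lambda/\kappa_y]$, with mean at least 2. By the Chernoff bound, $y$ is left uncovered with probability at most $\exp(-\kappa_y/(8\sqrt\Lambda))$. Cover each such $y\in Y$ by one more crowd, at cost $\kappa_y$. By (8),
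$$\mathbb E\sum_{y\in Y\text{ uncovered}}\big(\kappa_y+\sqrt\Lambda\big)\ \le\ \sup_{\kappa>0}\,2\kappa\big(\kappa+\sqrt\Lambda\big)e^{-\kappa/(8\sqrt\Lambda)}=O(\Lambda).$$
So some outcome covers $Y$ at cost $O(\Lambda)$ using $O(\sqrt\Lambda)$ crowds.

Among the covers of $Y$ supported on these crowds, take a cheapest one that is a vertex of the feasible polyhedron. It uses at most $|Y|\le2\beta$ crowds. Add weight 4 on $i_0$ to obtain $u'$. Its support has size $O(\sqrt\Lambda)$ and also at most $3\beta$, while $|u'|\le b\cdot u'/\beta=O(\Lambda/\beta)$. Cauchy–Schwarz gives $\sum_i\sqrt{u'_i}=O(\sqrt\Lambda)$. ∎

### 5.1 Proof of Theorem 6

Write $u$ for the vector from Lemma 7, and discard the crowds outside its support. For a group $G$ of crowds, put $S_G=\sum_{i\in G}\sqrt{u_i}$. Define a box by $z^G_i=S_G\sqrt{u_i}$ for $i\in G$. Then $|z^G|=S_G^2$ and
$$g_y(z^G)=\Big(\sum_{i\in G}\sqrt{u_i}\,a_i(y)\Big)^2\ge\sum_{i\in G}u_ia_i(y)^2 . \tag{9}$$

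**General costs.** Fix $\rho\in[1,\sqrt\Lambda]$ and put $\gamma=\sqrt\Lambda/\rho$. We build $O(\rho)$ boxes of total cost $O(\gamma\Lambda)$. Call a crowd *light* if $u_i\le1/\rho$, and group the other crowds as follows.

- Split the crowds with $1/\rho<u_i\le1$ into at most $1+\log_2\rho$ classes, within which the weights differ by a factor of at most 2. Split each class into groups of $\lfloor\gamma\rfloor$ crowds, with at most one smaller group.
- Give each crowd with $\sqrt{u_i}>\gamma$ its own group.
- Group the crowds with $1<\sqrt{u_i}\le\gamma$ greedily, closing a group once $S_G>\gamma$.

By Lemma 7, there are $O(\sqrt\Lambda/\gamma+\log\rho+1)=O(\rho)$ groups. In each group, $S_G\le2\gamma\sqrt{u_i}$ for every member $i$. Hence $z^G_i\le2\gamma u_i$, and these boxes cost $O(\gamma\Lambda)$ together.

The light crowds have total weight $U_0=O(\sqrt\Lambda/\rho)=O(\gamma)$. Put them in one more box, with $z_i=U_0u_i$, at cost $O(\gamma\Lambda)$. If they contribute $h$ to $H_u(y)$, this box has $g_y\ge h^2$, since $a_i(y)\ge a_i(y)^2$.

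By (9), the sum of $g_y$ over all boxes is at least $h^2+\max\{1-h,0\}\ge\frac34$. Multiplying every box by 6 therefore gives a feasible solution of (2).

Let $C\rho$ bound the number of boxes, where $C$ is absolute. For $r\ge C$, take $\rho=\min\{r/C,\sqrt\Lambda\}$. For $r<C$, use Theorem 5.

**Uniform costs.** Let $S=\sum_i\sqrt{u_i}$. Give each crowd with $\sqrt{u_i}>S/r$ its own group. Group the rest greedily, closing a group once $S_G>S/r$. This makes at most $r$ groups.

The groups of the first kind have $z^G_i=u_i$ and cost $O(\Lambda)$ together. The others have $S_G\le2S/r$, so they cost at most $n\sum_GS_G^2\le2nS^2/r=O(n\Lambda/r)$. By (9), multiplying every box by 4 gives a feasible solution.

**Tightness.** In the leave-one-out instance, $b_i=m$ and $a_i(y)=\mathbf 1\{i=y\}$. Let $z^1,z^2,\dots$ be the nonempty boxes of a feasible solution, and put $\omega_y=\max_jz^j_y/|z^j|$. Then $\sum_y\omega_y\le r$. By (5),
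$$1\le\sum_j\frac{(z^j_y)^2}{|z^j|}\le\omega_y\sum_jz^j_y .$$
So the cost is at least $m\sum_y1/\omega_y\ge m^3/r$. Also $\Lambda_r\ge\Lambda\ge m^2$. ∎

## 6 A fixed error probability

Theorem 3 lets $\delta\to0$ with the instance fixed, and its error terms grow with $n$. We now show that the exponent $3/2$ does not depend on this order of limits.

A *plurality rule* is a one-box rule that only outputs a most frequent option. Let $\mathrm{plur}(\delta)$ be the infimum of the expected cost over all selectors and $\delta$-safe plurality rules.

**Theorem 8.**

(a) For every instance and every $\delta\le\frac14$, we have $\mathrm{opt}(\delta)=\Omega(\Lambda\ell)$, while $\mathrm{plur}(\delta)$ and $\mathrm{bench}(\delta)$ are $O\big(\Lambda^{3/2}\log(\Lambda/\delta)\big)$.

(b) There is an absolute constant $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $n\ge3$, the leave-one-out instance has $\mathrm{opt}(\delta)=O(n^2\ell)$ and $\mathrm{plur}(\delta)=\Omega(n^3\ell)$.

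The statements about $\mathrm{opt}$ are (4) and (1). We prove the others below.

### 6.1 Proof of the upper bound

Sample crowds from a mixture $\mu$ that attains $\Lambda_1$. Let $p$ and $p-2\Delta$ be the two largest probabilities of the pooled distribution. Put $h=\Delta^2/p$ and $\theta=\Delta/(8p)$. Lemma 1(b) gives $1/p\le1/h\le(c\cdot\mu)/h\le4\Lambda_1$.

Let $N_{(1)}\ge N_{(2)}$ be the two largest counts after round $t$. Output the leader once
$$(1+\theta)^{N_{(1)}-1}(1-\theta)^{N_{(2)}}\ge t(t+1)/\delta .$$

For safety, suppose $y$ is correct. After each round $s$ that returns some $x\ne y$, start a process at 1. Multiply it by $1+\theta$ at each later response $x$, and by $1-\theta$ at each later response $y$. This is a nonnegative supermartingale under every selector. If $x$ is output, the process started at its first appearance has reached $s(s+1)/\delta$. So the error probability is at most $\sum_s\delta/(s(s+1))=\delta$.

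For the cost, merge rivals into bins by repeatedly joining two bins of probability at most $p/4$. This leaves at most $5/p$ bins, each of probability at most $p-\Delta$. By Bernstein's inequality, except with probability $(6/p)e^{-th/40}$, option $x^*$ has at least $t(p-\Delta/4)$ votes and every bin has at most $t(p-3\Delta/4)$.

On this event, $\log(1\pm\theta)\ge\pm\theta-\theta^2$ shows that the logarithm of the left side of the stopping condition is at least
$$t\,(\theta\Delta/2-2p\theta^2)-1=th/32-1 .$$
So the expected number of rounds is $O\big(h^{-1}\log\frac1{h\delta}\big)$, and the expected cost is $O(\Lambda_1\log(\Lambda_1/\delta))$. Theorem 5 completes the proof. ∎

### 6.2 Proof of the lower bound

In Section 3 we reproduced a tally by independent sampling, and paid a polynomial factor for each of its $n$ coordinates. An adaptive selector can forge a tally while leaving only one coordinate to chance.

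Fix a selector $\mathcal A$ and a $\delta$-safe plurality rule that have finite expected cost on the leave-one-out instance. Give each option $x$ an independent Poisson clock $\Pi_x$ of rate 1. Choosing crowd $y$ *blocks* clock $y$: its ticks are discarded, and the next tick of another clock is the response. This reproduces the run exactly.

Let $N_x(s)$ be the tally at time $s$, and let $V$ be the time at which the rule stops. Responses arrive at rate $m$, so the expected cost is $m\,\mathbb E[V]$. Discarded ticks arrive at total rate 1. Write $F_\lambda(j)=\Pr[\mathrm{Poisson}(\lambda)\le j]$.

**Lemma 9 (forging).** For every rival $y$,
$$\mathbb E\big[\mathbf 1\{\text{the output is }x^*\}\;F_V(N_y(V))\big]\le2\delta .$$

*Proof.* Consider an instance with the leave-one-out crowds $i\ne y$, a uniform crowd, and a crowd that always returns $y$. Its correct answer is $y$. We define a selector for it in two phases.

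In the first phase, the selector simulates $\mathcal A$ together with a copy of the rule. When $\mathcal A$ chooses $i\ne y$, it asks crowd $i$. When $\mathcal A$ chooses $y$, it asks the uniform crowd. Responses other than $y$ are passed to the simulation. Real responses $y$ are hidden from it. In their place the simulation receives the ticks of a private rate-1 clock, which is blocked whenever $\mathcal A$ chooses $y$. By memorylessness, the selector can generate all event times itself, so this is a legitimate randomized selector.

The simulated run has the same law as the original run. When it stops, at time $V$, the real and simulated tallies agree outside coordinate $y$. The real clock of $y$ was never blocked and never influenced the simulation. So, given the simulated run, the real count of $y$ is $\mathrm{Poisson}(V)$.

Suppose the simulation outputs $x^*$ and the real count of $y$ is at most $N_y(V)$. In the second phase, the selector asks the constant crowd until the two tallies are equal. The probability of this case is the expectation in the lemma, and in this case the real rule stops at or before the forged tally.

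By safety, the real rule outputs an option other than $y$ with probability at most $\delta$. It outputs $y$ in the first phase with probability at most $\delta$, by Lemma 2, since $x^*$ is a mode of every crowd used there. It cannot output $y$ in the second phase: there $y$ strictly trails $x^*$ until the forged tally is reached, and at that tally the output is $x^*$. ∎

**Most rivals must be far behind.** We use the estimate
$$F_\lambda(j)\ge\tfrac14\exp\big(-(\lambda-j)_+^2/\lambda\big)\qquad\text{for integers }j\ge0 .$$
Indeed, $F_j(j)\ge\frac12$ by [Tei55], which settles the case $j\ge\lambda$. For $j<\lambda$, the likelihood ratio of $\mathrm{Poisson}(j)$ to $\mathrm{Poisson}(\lambda)$ has second moment $e^{(\lambda-j)^2/\lambda}$ under the latter. Cauchy–Schwarz then gives $F_j(j)^2\le F_\lambda(j)\,e^{(\lambda-j)^2/\lambda}$.

Call a rival $y$ *depleted* at time $s>0$ if $N_y(s)\le s-\sqrt{s\ell/2}$. This is possible only for $s\ge\ell/2$. By Lemma 2, the rule does not stop at the empty tally, so $V>0$.

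By Lemma 9 and the estimate above, the probability that $x^*$ is output while $y$ is not depleted is at most $8\sqrt\delta$. The output is $x^*$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-17\sqrt\delta$, at least $m/2$ rivals are depleted at time $V$.

**Depleting them takes a long time.** Let the selector run forever. Fix $\lambda>0$ and put $d=\sqrt{\lambda\ell/8}$. Call $y$ *slow* if $\Pi_y(s)\le s-d$ for some $s\le2\lambda$. By the exponential maximal inequality for a Poisson process, this has probability at most $e^{-d^2/(4\lambda)}=\delta^{1/32}$. These events are independent across rivals. So the probability that at least $m/4$ rivals are slow is at most $(2\delta^{1/128})^m$.

A rival that is depleted at some time in $[\lambda,2\lambda]$ and is not slow has had at least $d$ ticks discarded. The expected number of discarded ticks up to time $2\lambda$ is $2\lambda$. Hence the probability that $m/2$ rivals are depleted at some time in $[\lambda,2\lambda]$ is at most
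$$(2\delta^{1/128})^m+\frac{8\lambda}{md}\ \le\ (2\delta^{1/128})^m+23\sqrt{\frac{\lambda}{m^2\ell}} .$$

Let $\alpha=10^{-6}$, and sum over the values $\lambda=2^j\ell/2\le\alpha m^2\ell$ with $j\ge0$. There are at most $m$ of them, and the total is at most $m(2\delta^{1/128})^m+80\sqrt\alpha$. For a small enough absolute $\delta_0$, it follows that $V>\alpha m^2\ell$ with probability at least $\frac12$. The expected cost is therefore at least $\alpha m^3\ell/2$. ∎

## 7 Related work

The model, the randomized benchmark and composite stopping rules are due to [AAKS13]. That paper compares the randomized benchmark with the best single crowd, and does not compare it with the unrestricted optimum. A follow-up [AAK+16] studies unweighted and weighted vote counting when quality scores are supplied externally.

Rates of the form (3) go back to Chernoff [Che59], as does the approach of estimating the instance and then following the estimated optimal allocation. See [KCG16, GK16] for bandit versions. For a single crowd, Shah et al. [SCKG20] prove a lower bound on the cost of identifying the mode, and Jain et al. [J+22] attain it asymptotically. We claim no novelty for the formula for $\Lambda$. Our contribution is its sharp comparison with the rates that tallies can achieve.

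The closest work in spirit is that of Chen and Wang [CW19] on the *price of anonymity* in distributed detection; see also [MW19]. They find error exponents for testing two hypotheses from the unordered observations of heterogeneous sensors, and also discuss partial knowledge of the sensors' groups. Their sensor proportions are fixed, and anonymity can reduce the exponent to zero. In our setting the sources are chosen adaptively and share a mode, and the shared mode yields a universal polynomial bound.

Li et al. [L+26] show that two sources suffice for asymptotically optimal binary classification with known accuracies. In our problem, a vertex solution of (3) uses at most $n-1$ crowds. Lemma 7 gives a bound independent of $n$ at the expense of a constant factor.

Two of our techniques are borrowed. The volume argument in Theorem 3 comes from the analysis of universal portfolios [BK99], and mixtures of this kind were used for stopping thresholds in [AKJ21]. Lemma 7 uses randomized rounding followed by alteration, as in [Sri01]. Inequality (8) is what avoids the usual logarithmic loss.

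## 8 Open questions

**Sharper bounds.** For constant $\delta$, Theorem 8 leaves a factor of $\log\Lambda$ between the upper and lower bounds. Can adaptive selection recover part of it? Also, we have determined the leading constant only for one box. What is it for two?

**Extended models.** Our lower bounds cover weighted voting with a bounded number of weight levels. It would be interesting to treat arbitrary weights chosen adaptively. One could also allow some crowds to favor a wrong answer, and ask how much agreement is needed for the price of pooling to remain polynomial.

## Appendix: a deferred proof from Section 3

*Proof of Lemma 1.* (a) By homogeneity, assume $|v|=1$. Let $Q^*$ attain $K_y(v)$. For $e\in E_y$, Jensen's inequality gives
$$\sum_xv_x\log\frac{e_xQ^*_x}{v_x}\le\log(Q^*\cdot e)\le0,$$
so $\sum_xv_x\log e_x\le K_y(v)$. Equality holds for $e_x=v_x/Q^*_x$, with $e_x=0$ when $v_x=0$. This vector lies in $E_y$ by first-order optimality of $Q^*$ on the convex set $\mathcal Q_y$.

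Mixing $e$ with the all-ones vector shows that $K_y$ is a supremum of linear functions. It is therefore subadditive, convex and lower semicontinuous. A finite convex function on an orthant is also upper semicontinuous [Roc70, Theorem 10.2].

(b) and (c). Let $\psi(s,t)=s\log(s/t)-s+t\ge0$. For a nonzero vector $q\ge0$ and $Q=q/|q|$,
$$\sum_{x'}\psi(v_{x'},q_{x'})=\sum_{x'}v_{x'}\log\frac{v_{x'}}{|v|\,Q_{x'}}+\psi(|v|,|q|).$$
So $K_y(v)$ is the minimum of the left side over all $q$ that have $y$ as a largest coordinate. Given $q_y=\tau$, the best choice of the other coordinates is $q_{x'}=\min\{v_{x'},\tau\}$. Raising $\tau$ above $p$ does not help. Hence
$$K_y(v)=\min_{0<\tau\le p}\Big[\psi(v_y,\tau)+\sum_{x'\ne y:\ v_{x'}>\tau}\psi(v_{x'},\tau)\Big], \tag{10}$$
and the minimizer has $q_x=q_y=\tau$. Taking $\tau=p$ and using $\log t\le t-1$ gives $K_y(v)\le\Delta^2/p$.

Now let $\theta=\Delta/(2p-\Delta)$ and
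$$J=p\log(1+\theta)+v_y\log(1-\theta)=\frac{2p-\Delta}2\sum_{j\ge1}\frac{\theta^{2j}}{j(2j-1)}.$$
The series lies between $\theta^2$ and $\theta^2+\theta^4$.

The vector equal to $1+\theta$ at $x$, to $1-\theta$ at $y$, and to 1 elsewhere belongs to $E_y$. By (a), $K_y(v)\ge J\ge\Delta^2/(4p)$, which completes (b).

If $y$ is a second-largest coordinate, taking $\tau=p-\Delta/2$ in (10) gives $K_y(v)\le J$, which proves (c). ∎
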